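# Solvability without boundary or growth conditions for strongly elliptic systems with constant coefficients and a monotone polynomial term

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Frehse [6] studied continuous mappings $T$ from a reflexive Banach space into its dual which, in the simplest case, are monotone, polynomial on every straight line, and coercive up to a finite dimensional projection. He proved that they obey the Fredholm alternative in its *linear* form: if $T(0)=0$, then $Tu=f$ is solvable as soon as $f$ vanishes on every vector orthogonal to the range of $T$. For differential operators this is a theorem on boundary value problems in bounded domains.

Linear elliptic theory has a second solvability theorem, in which there are no boundary conditions. By Malgrange [14], an elliptic system with constant coefficients can be solved on any open set, however fast the right hand side grows at the boundary or at infinity. This too is an alternative: the dual objects have compact support, and none but $0$ is orthogonal to the range. We ask whether monotone polynomial operators imitate linear ones here as well. The null spaces are now in general infinite dimensional, so that no finite dimensional projection restores coercivity.

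We prove that the system

$$Tu:=Lu+P(u)=f,\qquad u:\Omega\to\mathbb R^N,\tag{0.1}$$

*is solvable for every open set $\Omega\subset\mathbb R^n$ and every $f\in H^{-m}_{\rm loc}(\Omega)$* under the following conditions.

(0.2) $L=\sum_{|\alpha|,|\beta|\le m}(-1)^{|\alpha|}L_{\alpha\beta}\partial^{\alpha+\beta}$, $m\ge1$, has constant real matrices $L_{\alpha\beta}$ and is strongly elliptic:
$$\sum_{|\alpha|=|\beta|=m}\xi^{\alpha+\beta}(L_{\alpha\beta}w,w)\ge c|\xi|^{2m}|w|^2,\qquad \xi\in\mathbb R^n,\ w\in\mathbb R^N.$$

(0.3) $P:\mathbb R^N\to\mathbb R^N$ is a polynomial mapping, of any degree.

(0.4) $(Pw-Pw',w-w')\ge-K(1+|w-w'|^2)$ for all $w,w'$, with a constant $K\ge0$.

Every monotone $P$ satisfies (0.4). Neither coercivity nor a potential is assumed.

The proof also exhibits a linear equation behind (0.1). The vectors $v$ for which $P(tv)$ is affine in $t$ form a subspace $Y$. Let $Q$ be the orthogonal projection onto $Y$. For every solution $h:\Omega\to Y$ of

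$$Q\,(L+P'(0))\,h=0\tag{0.5}$$

there are solutions of (0.1) of the form $sh+O(|s|^{2/3})$, $|s|\to\infty$, in $H^m_{\rm loc}$. The exponent $2/3$ is in general the best possible.

The form of the non-linear term matters. Examples in section 4 show that solvability can fail for monotone $T$ if the polynomial is replaced by a piecewise polynomial, or if its coefficients depend periodically on $x$, or (on the punctured plane) if it contains derivatives of $u$.

The two extreme cases of our theorem are essentially known. For $Y=\mathbb R^N$ it is a case of Malgrange's theorem. For $Y=\{0\}$ the term $P$ absorbs superlinearly in all directions, and one has interior bounds of the type found by Keller [13] and Osserman [15]. Brezis [3] used such bounds to solve $-\Delta u+|u|^{p-1}u=f$, $p>1$, without conditions at infinity. He also obtained uniqueness and admitted $f\in L^1_{\rm loc}$, which we do not. Bernis [1] treated equations of higher order, and Boccardo, Gallouët and Vázquez [2] quasilinear ones.

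Between these extremes neither method applies. Interior bounds are false, and Malgrange's corrections by null solutions rely on superposition. We know of no earlier result for this case, even for $L=-\Delta$. Frehse's work was continued in [7] and [18] in the Banach space setting. Semilinear equations on certain infinite graphs are solved layer by layer in [11].

Our method is a linear change of the unknown which makes $T$ coercive in a weighted space. It rests on a right inverse for the operator in (0.5) which loses only a fixed power of the weight, however small the weight has to be.

Throughout, $c,C$ denote positive constants which may change from line to line. Since $P(0)$ can be absorbed into $f$, we assume $P(0)=0$.

## 1. The finite dimensional case

Let $P$ satisfy (0.3) and (0.4), and put
$$M=P'(0),\qquad Y=\{v\in\mathbb R^N : P(tv)=tMv\text{ for all }t\in\mathbb R\}.$$
The next theorem is related to Lemmas 1.1 and 2.2 of [6], and to the structure theorem for convex polynomials in [16].

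**Theorem 1.1.** *The set $Y$ is a linear subspace, and there is a bilinear mapping $B:Y\times\mathbb R^N\to\mathbb R^N$ such that*

$$P(z+y)=Pz+My+B(y,z),\qquad (B(y,z),z)=0\qquad(y\in Y,\ z\in\mathbb R^N).\tag{1.1}$$

*Let $Q$ be the orthogonal projection onto $Y$ and $Q^\perp=I-Q$. For a suitable $C_0$, the function $\mathcal E(z)=(Pz,z)+C_0(1+|z|^2)$ satisfies*

$$\mathcal E(z)\ge c|Q^\perp z|^4,\tag{1.2}$$
$$|Pz|\le\varepsilon\,\mathcal E(z)+C_\varepsilon(1+|z|^2)\quad\text{for every }\varepsilon>0,\tag{1.3}$$
$$\mathcal E(z+y)\le2\,\mathcal E(z)+C(1+|z|^2+|y|^2)\quad\text{for }y\in Y.\tag{1.4}$$

The proof depends on the following observation.

**Lemma 1.1.** *If $t\mapsto P(w+tv)$ has degree $k\ge2$ and leading coefficient $q$, then $k$ is odd and $(q,v)>0$.*

*Proof.* For every $w'$ the polynomial
$$(P(w+tv)-Pw',\,w-w'+tv)+K(1+|w-w'+tv|^2)$$
is non-negative. It has degree at most $k+1$, and the coefficient of $t^{k+1}$ is $(q,v)$. The coefficient of $t^k$ is $-(q,w')$ plus a number independent of $w'$, so it is negative for suitable $w'$. Therefore $(q,v)\ne0$, and the assertion follows. ∎

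*Proof of Theorem 1.1.* Let $v\in Y$. If $P(w+tv)$ had degree $k\ge2$ in $t$, then
$$(P(w+tv)-P(2tv),\,w-tv)$$
would have the leading term $-(q,v)t^{k+1}$, contrary to (0.4) and Lemma 1.1. Hence
$$P(w+tv)=Pw+tMv+tB(v,w),\qquad\text{where } B(v,w)=(P'(w)-M)v.$$

Apply (0.4) to $w+tv$ and $w'+tv$, and let $t\to\pm\infty$. This gives $(B(v,w)-B(v,w'),w-w')=0$. Since $B(v,0)=0$, we obtain
$$(B(v,w),w)=0,\qquad (B(v,w),w')=-(B(v,w'),w).$$
In particular $B$ is linear in $w$. For $v,v'\in Y$ we now have
$$P(t(v+v'))=tM(v+v')+t^2B(v,v').$$
Lemma 1.1 excludes the degree $2$. Thus $B(v,v')=0$ and $v+v'\in Y$. This proves the first assertion.

Next let $v\in Y^\perp$ be a unit vector, and put $\varphi(t)=(P(tv),v)=\sum\varphi_j(v)t^j$. By Lemma 1.1, $\varphi$ has degree at least $3$. By compactness, $\sum_{j\ge3}|\varphi_j(v)|\ge c$ uniformly in $v$. For $t\ge4$ and $t/4\le s\le t/2$, condition (0.4) gives
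$$-Kt\le\varphi(s)\le\varphi(t)+2Kt,$$
and so $|\varphi(s)|\le\varphi(t)+4Kt$. All norms on polynomials of bounded degree are equivalent, whence
$$ct^3\le\sum_j|\varphi_j(v)|t^j\le C(\varphi(t)+4Kt).$$
Therefore $(Pw,w)\ge c|w|^4-C(1+|w|^2)$ for $w\in Y^\perp$.

Write a general $z$ as $w+y$ with $w\in Y^\perp$, $y\in Y$. Since $B(y,w)=B(y,z)$ is orthogonal to $z$,
$$(Pz,z)=\tfrac12(Pw,w)+\tfrac12(Pw,w+2y)+(My,z).$$
By (0.4) for the pair $w,-2y$, the middle term is at least $-C(1+|z|^2)$. This proves (1.2).

Finally, (0.4) can be written as
$$(Pz,w')\le(Pz,z)-(Pw',z-w')+K(1+|z-w'|^2).$$
The supremum over $|w'|=1/\varepsilon$ gives (1.3). The choice $w'=y$ gives (1.4), because $(P(z+y),z+y)=(Pz+My,z+y)$. ∎

## 2. The linear case

In this section $\Omega\subset\mathbb R^n$ is any non-empty open set. Let $A$ be a square system of order $k\ge1$ with real constant coefficients, whose principal symbol is invertible for real $\xi\neq0$. Its formal adjoint is $A^*$. We use two standard facts about such systems, and about scalar elliptic operators (see [9], [12]).

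(2.1) There is a locally integrable fundamental matrix. Convolution with it maps the $L^2$ functions supported in a fixed ball boundedly into $H^k_{\rm loc}$.

(2.2) A null solution $w$ in a ball of radius $2r\le2$ is smooth, and $|\partial^\alpha w|\le C_\alpha r^{-n-|\alpha|}\|w\|_{L^1}$ in the concentric ball of radius $r$. The constants are uniform for operators of fixed order whose coefficients and ellipticity constants are uniformly controlled.

By a *weight* we mean a smooth integrable function $\rho:\Omega\to(0,1]$ with $|\partial^\alpha\rho|\le C_\alpha\rho^{1-|\alpha|}$ for all $\alpha$. Let $H^j_a$ be the Hilbert space of all $u\in H^j_{\rm loc}(\Omega)$ with
$$\|u\|_{j,a}^2=\sum_{|\alpha|\le j}\int_\Omega\rho^{2a}|\partial^\alpha u|^2dx<\infty .$$

**Theorem 2.1.** *Put $\ell=k+n+3$. For every $a>0$ and every positive continuous function $\rho_0$ on $\Omega$ there are a weight $\rho\le\rho_0$ and a bounded linear operator $G:H^0_a\to H^k_{a+\ell}$ with $AG=I$.*

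What we shall need is that $\ell$ depends neither on $a$ nor on $\rho_0$. The use of rapidly increasing convex functions of an exhaustion as weights goes back to Hörmander [8]. For other quantitative and weighted forms of the theorems of Runge and Malgrange see [4], [5].

Two lemmas are required. The first combines Hörmander's staircase contour with cut-off functions of Ehrenpreis' type (cf. [9], [10]). We write $x=(x',x_n)$ and $D=-i\partial$.

**Lemma 2.1.** *Let $\mathcal P$ be a family of polynomials of degree $d>n$ with uniformly bounded coefficients, whose principal parts satisfy $|p_d(\xi)|\ge c|\xi|^d$ on $\mathbb R^n$ with a common $c$. Let $0<\varepsilon\le1/4$. Then there are $R,\tau_0>0$ with the following property. If $p\in\mathcal P$, $\tau\ge\tau_0$, and*
$$p(D)w=0,\qquad|w(x)|\le2\exp\big(\tau(\varepsilon/4-x_n-\varepsilon x_n^2)\big)$$
*in $Z=\{|x'|<R+2,\ |x_n|<2\}$, then $|w(0)|\le1/2$.*

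*Proof.* Let $\tau\ge4$. No constant below depends on $\tau$ or $p$. Put
$$s_j=\tau\Big(1+\frac{j\varepsilon}{8d}\Big),\qquad j=0,\dots,d.$$
For real $\xi'$ the polynomial $p(\xi',\cdot)$ has $d$ roots. Hence one of the $s_j$ has distance at least $\varepsilon\tau/(16d)$ from the imaginary parts of all of them. Let $W_j$ be the Borel set of those $\xi'$ for which $j$ is the first such index. Then

$$|p(\xi',\xi_n+is_j)|\ge c(\tau+|\xi|)^d,\qquad\xi'\in W_j,\ \xi_n\in\mathbb R.\tag{2.3}$$

Indeed, this follows from ellipticity when $|\xi|$ exceeds a large multiple of $\tau$, and from the factorization of $p(\xi',\cdot)$ otherwise. Since $|\nabla p(\zeta)|\le C(1+|\zeta|)^{d-1}$, there is a $\kappa\in(0,1/4)$ such that (2.3) persists, with $c/2$, when $\xi'$ on the left is moved by a complex vector of length at most $2\kappa\tau$.

Let $l=\lceil\tau\rceil$. Define $\theta_j(\xi')$ by convolving the characteristic function of $W_j$ with $l$ copies of a standard mollifier of radius $\kappa\tau/l$. Then $\sum\theta_j=1$. (If $n=1$, one $\theta_j$ equals $1$, the others vanish, and the statements about $x'$ below are void.) For $i<n$ and $0\le q\le l$,
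$$|\partial_{\xi_i}^q\theta_j|\le C_1^q,\qquad\Big|\partial_{\xi_i}^q\frac1{p(\xi',\xi_n+is_j)}\Big|\le CC_1^q(\tau+|\xi|)^{-d}\quad(\xi'\in\operatorname{supp}\theta_j).$$
For the first bound, place each derivative on a different mollifier. The second follows from Cauchy's estimate and $q!(\kappa\tau)^{-q}\le(2/\kappa)^q$. Hence the functions
$$F_j(x)=(2\pi)^{-n}\int\frac{\theta_j(\xi')\,e^{-i(x,\xi)}}{p(\xi',\xi_n+is_j)}\,d\xi$$
satisfy $|F_j|\le C$ and, by partial integration, $|x_i|^l|F_j(x)|\le C(2C_1)^l$ for $i<n$. With $R=2eC_1\sqrt n$ we obtain
$$|F_j(x)|\le Ce^{-\tau}\qquad\text{for }|x'|\ge R.$$

Choose a smooth $\eta$ which equals $1$ for $|x'|\le R$, $|x_n|\le1$ and is supported in $|x'|\le R+1$, $|x_n|\le3/2$. Put $g=p(D)(\eta w)$. Insert $\sum\theta_j=1$ into Fourier's inversion formula for $\eta w$, and move the $\xi_n$-integration in the $j$-th term to $\operatorname{Im}\xi_n=s_j$. The result is
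$$w(0)=\sum_j\int F_j(x)\,e^{s_jx_n}g(x)\,dx .$$
By (2.2) with $r=1/\tau$, and since $|s_j-\tau|\le\varepsilon\tau/8$,
$$e^{s_jx_n}|g(x)|\le C\tau^d\exp\big(\varepsilon\tau(7/16-x_n^2)\big).$$
On the support of $g$ we have $|x_n|\ge1$ or $|x'|\ge R$. In both cases the integrand is at most $C\tau^de^{-\varepsilon\tau/2}$ in modulus. This proves the lemma. ∎

**Lemma 2.2.** *Let $0<a<b$, and let $\rho_0$ be positive and continuous on $\Omega$. There is an integrable function $\rho_1$ on $\mathbb R^n$ with Lipschitz constant $1/4$, which vanishes outside $\Omega$ and satisfies $0<\rho_1\le\min(1,\rho_0)$ in $\Omega$, such that*

$$\sup_\Omega\rho_1^{-a}|v|\le C\sup_\Omega\rho_1^{-b}|A^*v|,\qquad v\in C_c^\infty(\Omega).\tag{2.4}$$

*Proof.* Choose $\delta\in(0,1/4]$ with $b(1-3\delta)\ge a(1+3\delta)$, and put $\varepsilon=\delta/4$. Let $p(D)$ be a power of $\det A^*$ of order $d>n$. It annihilates the components of all null solutions of $A^*$. Apply Lemma 2.1 to the family $r^dp(O\xi/r)$, where $0<r\le1$ and $O$ is orthogonal. This fixes $R$, $\tau_0$ and $Z$.

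*Construction of $\rho_1$.* Put
$$\psi(x)=\max\{1+|x|,\ 1/\operatorname{dist}(x,\mathbb R^n\setminus\Omega)\},$$
omitting the second entry if $\Omega=\mathbb R^n$. The sublevel sets of $\psi$ are compact in $\Omega$. So there is a smooth convex $\gamma_0:\mathbb R\to\mathbb R$ with
$$\gamma_0'\ge1,\qquad\gamma_0(1)\ge0,\qquad\gamma_0(\psi)\ge\log(1/\rho_0).$$
Let $\gamma_1$ be the inverse of the concave increasing function $t\mapsto\gamma_0^{-1}(t)-e^{-t}$. Then $\gamma_1$ is convex, $\gamma_1\ge\gamma_0$, and $0<\gamma_1'\le e^{\gamma_1}$. With a large parameter $\lambda\ge1$, independent of $v$, put
$$\gamma(t)=\gamma_1(t)+\lambda t^4,\qquad\varphi=e^{\gamma(\psi)},\qquad\rho_1=e^{-\varphi}\ \text{ in }\Omega.$$
For $t\ge1$ we have $4\lambda t^3\le\gamma'(t)\le5e^{\gamma(t)}$. Moreover $\varphi\ge\lambda\psi^4$ and $|\nabla\psi|\le\psi^2$. Hence $|\nabla\rho_1|\le5\varphi^3e^{-\varphi}\le1/4$ for large $\lambda$. Since $\rho_1\to0$ at $\partial\Omega$, it remains only to prove (2.4).

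*Proof of (2.4).* Let $e^{a\varphi}|v|$ attain its maximum at $x_0$, and put $t_0=\psi(x_0)$, $\varphi_0=\varphi(x_0)$. There is a function $\psi_0\le\psi$ with $\psi_0(x_0)=t_0$ which has either the form $1+(\nu,x)$ with $|\nu|=1$, or the form $|x-x_*|^{-1}$ with $x_*\notin\Omega$. In both cases $|\nabla\psi_0(x_0)|\ge1$. The ball of radius $1/(2t_0)$ about $x_0$ lies in $\Omega$, and there $|\nabla^2\psi_0|\le Ct_0^3$. Put
$$r=\frac{\delta}{\gamma'(t_0)|\nabla\psi_0(x_0)|}\le\frac1{\gamma'(t_0)}\le\frac1{4\lambda t_0^3}.$$

Introduce coordinates $x=x_0+rOX$, with $O$ orthogonal and the $X_n$-axis in the direction of $\nabla\psi_0(x_0)$. For large $\lambda$ the image $Z'$ of $Z$ lies in the ball just mentioned. By the convexity of $\gamma$ and Taylor's formula, in $Z'$,
$$\gamma(\psi(x))\ge\gamma(t_0)+\gamma'(t_0)(\psi_0(x)-t_0)\ge\gamma(t_0)+\delta X_n-C/\lambda .$$
Here $C$ is independent of $x_0$ and $\lambda$. Since $e^t\ge1+t+t^2/4$ for $|t|\le1$, we obtain for large $\lambda$
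$$\varphi(x)\ge\varphi_0\big(1+\delta X_n+\delta^2X_n^2/4-\delta^2/16\big)\ge(1-3\delta)\varphi_0 .$$

Let $\tau=a\delta\varphi_0$, which exceeds $\tau_0$ for large $\lambda$, and let $J=\sup e^{b\varphi}|A^*v|$. By the choice of $x_0$ and $\delta$ we have in $Z'$
$$|v(x)|\le|v(x_0)|\exp\big(\tau(\varepsilon/4-X_n-\varepsilon X_n^2)\big),\qquad|A^*v(x)|\le Je^{-a\varphi_0-3\tau}.$$
The exponential in the first inequality is at least $e^{-3\tau}$ on $Z$. Since $\operatorname{diam}Z'\le1$, (2.1) provides a function $v_1$ with
$$A^*v_1=A^*v,\qquad|v_1|\le C_2Je^{-a\varphi_0-3\tau}\qquad\text{in }Z',$$
where $C_2$ depends only on $A$.

Suppose that $e^{a\varphi_0}|v(x_0)|>4C_2J$. Then
$$w(X)=|v(x_0)|^{-2}\big(v(x)-v_1(x),\,v(x_0)\big)$$
satisfies the hypotheses of Lemma 2.1, whereas $|w(0)|\ge3/4$. This contradiction proves (2.4). ∎

*Proof of Theorem 2.1.* Take $\rho_1$ from Lemma 2.2 for the exponents $a+1$ and $a+2$, and define the norms with $\rho_1$ for the moment. Let $g\in H^0_a$. Then $\int\rho_1^{a+1}|g|\le C\|g\|_{0,a}$, and so
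$$\Big|\int(g,v)\,dx\Big|\le C\|g\|_{0,a}\sup\rho_1^{-a-2}|A^*v|,\qquad v\in C_c^\infty(\Omega).$$
The theorems of Hahn–Banach and Riesz yield a vector valued Radon measure $u$ with
$$Au=g,\qquad\int\rho_1^{a+2}\,d|u|\le C\|g\|_{0,a}.$$

For $x\in\Omega$ let $U_x$ be the ball of radius $\rho_1(x)$ about $x$. On the doubled ball, $\rho_1$ lies between $\rho_1(x)/2$ and $2\rho_1(x)$. Subtract from $u$ the solution which (2.1) gives on that ball, and apply (2.2) to the difference. We find
$$\|u\|_{H^k(U_x)}\le C\rho_1(x)^{-a-2-k-n/2}\|g\|_{0,a}.$$
A point $\tilde x\in\Omega$ belongs to $U_x$ whenever $|x-\tilde x|<\rho_1(\tilde x)/2$. Hence, by Fubini's theorem,
$$\|u\|_{k,a+\ell}^2\le C\int_\Omega\rho_1(x)^{2(a+\ell)-n}\|u\|^2_{H^k(U_x)}dx\le C\|g\|_{0,a}^2\int\rho_1^2\,dx .$$
Let $Gg$ be the solution of least norm in $H^k_{a+\ell}$. Then $G$ is linear and bounded.

Finally, let $\rho(x)$ be a small multiple of the regularized distance [17, Ch. VI, §2] from $(x,0)$ to the graph of $\rho_1$ in $\mathbb R^{n+1}$. This function is smooth in $\Omega$, satisfies $c\rho_1\le\rho\le\rho_1$, and has the derivative bounds required of a weight. It defines equivalent norms. ∎

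## 3. The non-linear case

We assume (0.2)–(0.4). By a *solution* of (0.1) we mean a function $u\in H^m_{\rm loc}(\Omega;\mathbb R^N)$ such that $P(u)$ and $(P(u),u)$ are locally integrable and (0.1) holds in the sense of distributions.

**Theorem 3.1.** *For every open set $\Omega\subset\mathbb R^n$ and every $f\in H^{-m}_{\rm loc}(\Omega;\mathbb R^N)$, equation (0.1) has a solution.*

Let $A=Q(L+M)$, acting on functions with values in $Y$. If $Y\ne\{0\}$, this is an elliptic system of order $2m$, by (0.2).

**Theorem 3.2.** *Let $\Omega$ and $f$ be as above, and let $h:\Omega\to Y$ satisfy $Ah=0$. Then (0.1) has solutions $u_s$, $s\in\mathbb R$, such that*
$$\|u_s-sh\|_{H^m(\omega)}\le C_\omega(1+|s|^{2/3})\qquad\text{for every open }\omega\Subset\Omega.$$

If $Y\neq\{0\}$, then $Ah=0$ has non-zero solutions, obtained from complex exponentials. So in that case the solutions of (0.1) obey no interior bound depending only on $f$.

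Both proofs use Gårding's inequality in a weighted form. For a weight $\rho$ and $a>0$, let $V$ be the Hilbert space of all $z\in H^m_{\rm loc}(\Omega;\mathbb R^N)$ with
$$\|z\|^2=\sum_{j=0}^m\int\rho^{2(a-m+j)}|\nabla^jz|^2dx<\infty.$$

**Lemma 3.1.** *For $z\in C_c^\infty(\Omega;\mathbb R^N)$,*
$$\int(Lz,z)\rho^{2a}dx\ge c\|z\|^2-C\int\rho^{2a-2m}|z|^2dx.$$

*Proof.* Put $v=\rho^az$ and $N_j=\|\rho^{j-m}\nabla^jv\|_{L^2}$. Since $|\partial^\alpha\rho^{\pm a}|\le C\rho^{\pm a-|\alpha|}$, the norm $\|z\|$ is equivalent to $\sum_{j\le m}N_j$. The left hand side equals
$$\sum_{\alpha,\beta}\int\big(L_{\alpha\beta}\partial^\beta(\rho^{-a}v),\partial^\alpha(\rho^av)\big)dx .$$
By Leibniz' rule and $\rho\le1$, it differs from $\int(Lv,v)$ by at most $C\sum_{i\le m}N_i\sum_{j<m}N_j$. By (0.2) and Plancherel's theorem, $\int(Lv,v)\ge cN_m^2-CN_0^2$.

One partial integration gives $N_j^2\le CN_{j-1}(N_j+N_{j+1})$ for $0<j<m$. By induction it follows that $\sum_{j<m}N_j\le\varepsilon N_m+C_\varepsilon N_0$ for every $\varepsilon>0$. Taking $\varepsilon$ small we obtain the lemma. ∎

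*Proof of Theorems 3.1 and 3.2.* Theorem 3.1 is the case $h=0$ of Theorem 3.2.

*Choice of the weight.* By a partition of unity, $f=\sum_{|\alpha|\le m}\partial^\alpha f_\alpha$ with $f_\alpha\in L^2_{\rm loc}$. The function $h$ is smooth. Choose a positive continuous $\rho_0$ such that all $\rho_0f_\alpha$ and all $\rho_0\partial^\beta h$, $|\beta|\le2m$, belong to $L^2(\Omega)$. Put
$$\ell=2m+n+3,\qquad a=2(m+\ell)+2,\qquad b=a+m+\ell .$$
Theorem 2.1 gives a weight $\rho\le\rho_0$ and a bounded right inverse $G:H^0_{a+m}\to H^{2m}_b$ of $A$, acting on $Y$-valued functions. (If $Y=\{0\}$, put $G=0$ and take the weight which that theorem gives for the Laplacian.) Then $h\in H^{2m}_b$, and

$$|\langle f,\rho^{2a}z\rangle|\le C\|z\|,\qquad z\in C_c^\infty.\tag{3.1}$$

Put $I(z)=\int\mathcal E(z)\rho^{2a}dx$. By Lemma 3.1, if $\Lambda$ is a sufficiently large constant multiple of $\rho^{-2m}$, then

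$$\int(Lz+Pz,z)\rho^{2a}dx\ge c\|z\|^2+I(z)-\int\Lambda|z|^2\rho^{2a}dx-C,\qquad z\in C_c^\infty.\tag{3.2}$$

*Change of the unknown.* The formula $Sz=G(\Lambda Qz)$ defines a bounded linear operator $S:V\to H^{2m}_b$. We look for a solution of the form
$$u=z+y,\qquad y=sh+Sz .$$
The function $y$ takes values in $Y$, and $Q(L+M)y=\Lambda Qz$. Thus, by (1.1),

$$T(z+y)=Lz+Pz+B(y,z)+\Lambda Qz+Q^\perp(L+M)y.\tag{3.3}$$

Let $z\in C_c^\infty$, and test (3.3) with $\rho^{2a}z$. The term $B(y,z)$ contributes nothing. The term $\Lambda Qz$ cancels the $Y$-component of the negative integral in (3.2).

The two remaining terms contain the factor $Q^\perp z$, and (1.2) gives $\|\rho^{a/2}Q^\perp z\|_{L^4}\le CI(z)^{1/4}$. Since $a-2m\ge1$ and $2a=b+a/2+1$, Hölder's inequality yields
$$\int\Lambda|Q^\perp z|^2\rho^{2a}dx\le C\|\rho^{a-2m}\|_{L^2}\,I(z)^{1/2}\le CI(z)^{1/2},$$
$$\int|(L+M)y|\,|Q^\perp z|\,\rho^{2a}dx\le C\|y\|_{2m,b}\,I(z)^{1/4}\|\rho\|_{L^4}\le C(\|z\|+|s|)I(z)^{1/4}.$$
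Combining these bounds with (3.1), (3.2) and Young's inequality, we arrive at

$$\langle T(z+sh+Sz)-f,\ \rho^{2a}z\rangle\ge c\big(\|z\|^2+I(z)\big)-C(1+|s|^{4/3}).\tag{3.4}$$

The constants do not depend on $z$ or $s$.

*Galerkin approximation.* Let $V_1\subset V_2\subset\dots$ be finite dimensional subspaces of $C_c^\infty(\Omega;\mathbb R^N)$ whose union is dense in the usual topology of that space. By (3.4) and Brouwer's theorem there are $z_j\in V_j$ such that, with $y_j=sh+Sz_j$,

$$\langle T(z_j+y_j)-f,\rho^{2a}\zeta\rangle=0\quad(\zeta\in V_j),\qquad\|z_j\|^2+I(z_j)\le C(1+|s|^{4/3}).\tag{3.5}$$

A subsequence of $(z_j)$ converges to some $z$ weakly in $V$, strongly in $L^2_{\rm loc}$, and almost everywhere. Then $y_j\to y=sh+Sz$ weakly in $H^{2m}_b$ and strongly in $L^2_{\rm loc}$. Hence $B(y_j,z_j)\to B(y,z)$ in $L^1_{\rm loc}$. By (1.3) and (3.5), the functions $Pz_j$ are uniformly integrable on compact sets. Vitali's theorem gives $Pz_j\to Pz$ in $L^1_{\rm loc}$.

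We may therefore pass to the limit in every term of (3.3). With $u_s=z+y$, the function $P(u_s)$ is locally integrable, and the distribution $\rho^{2a}(Tu_s-f)$ vanishes on all $V_j$. So $Tu_s=f$. Fatou's lemma gives $I(z)<\infty$, and then (1.2) and (1.4) give $(P(u_s),u_s)\in L^1_{\rm loc}$. Finally, by (3.5),
$$\|u_s-sh\|_{H^m(\omega)}=\|z+Sz\|_{H^m(\omega)}\le C_\omega\|z\|\le C_\omega(1+|s|^{2/3}).\qquad∎$$

## 4. Applications and counterexamples

Theorem 3.1 applies to $Lu+\nabla W(u)=f$ for every convex polynomial $W$. Here $L$ may be, for instance, $(-\Delta)^m$ or the operator of linear elasticity in a homogeneous, strongly elliptic medium. The following systems are not of this form.

**Example 1.** The stationary FitzHugh–Nagumo system
$$-\Delta u_1+u_1^3-u_1+u_2=f_1,\qquad-d\,\Delta u_2+u_2-u_1=f_2\qquad(d>0)$$
satisfies (0.2)–(0.4), and $Y$ is the $u_2$-axis. It is therefore solvable on every open set for all data in $H^{-1}_{\rm loc}$.

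**Example 2.** Let $J$ be the rotation of $\mathbb R^2$ by a right angle, and put
$$P(w,t)=(|w|^2w+tJw,\ 3t+w_1^2),\qquad(w,t)\in\mathbb R^2\times\mathbb R.$$
This mapping is monotone, since the quadratic form of its Jacobian on a vector $(v,\sigma)$ is at least $|w|^2|v|^2-3|w||v||\sigma|+3\sigma^2\ge0$. Here $Y$ is the $t$-axis and $B\ne0$. The linear and the absorbing components are coupled non-linearly in both directions.

**Example 3.** The exponent $2/3$ in Theorem 3.2 cannot be lowered. The system
$$-u_1''+u_1^3-u_2=0,\qquad-u_2''+u_1^2=0\qquad\text{on }\mathbb R$$
satisfies (0.2)–(0.4), and $h=(0,1)$ solves (0.5). Suppose there are solutions $u=sh+O(s^\theta)$ in $H^1_{\rm loc}$ as $s\to+\infty$, with $\theta<1$. Comparison with a Keller–Osserman barrier in the first equation gives $|u_1|\le Cs^{1/3}$ on bounded intervals. For a test function $\zeta\ge0$ with integral $1$ it follows that
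$$s+O(s^\theta)=\int\zeta u_1^3\le Cs^{1/3}\int\zeta u_1^2=Cs^{1/3}\int\zeta''(u_2-s)=O(s^{1/3+\theta}).$$
Hence $\theta\ge2/3$.

In the setting of [6] one may weaken the polynomial character of the non-linearity, and let it depend on $x$ and on the derivatives of $u$. Theorem 3.1 does not extend to any of these three classes.

**Theorem 4.1.** *For each of the following monotone operators there is an $f\in L^\infty_{\rm loc}(\Omega)$ such that $Tu=f$ has no solution in $H^1_{\rm loc}(\Omega)$. In case* (c), *solutions are also required to satisfy $\partial_1u\in L^6_{\rm loc}$.*

(a) *$\Omega=\mathbb R$, and $Tu=-u''+u+\max(u,0)^3$.*

(b) *$\Omega=\mathbb R$, $N=2$, and*
$$(Tu)_i=-u_i''+u_i+\chi_iu_i^3-\chi_ju_j^2,\qquad\{i,j\}=\{1,2\},$$
*where $\chi_1$ is the characteristic function of $\bigcup_{k\in\mathbb Z}[2k,2k+1)$ and $\chi_2=1-\chi_1$.*

(c) *$\Omega=\mathbb R^2\setminus\{0\}$, and $Tu=-\Delta u-\partial_1\big((\partial_1u)^5\big)+u^3$.*

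In (b), monotonicity follows from $v_1^2+v_2^2+3u_1^2v_1^2-2u_1v_1v_2\ge0$. In all three cases $\langle Tv,v\rangle>0$ for every test function $v\neq0$. So no such $v$ is orthogonal to the range, and it is the alternative itself which fails.

*Proof.* We shall use the following elementary fact, obtained by multiplying by $w'$ and integrating.

(4.1) If $w''\ge w^3$ on $[x_0,x_1]$, $w(x_0)>0$ and $w'(x_0)\ge0$, then $x_1-x_0\le C/w(x_0)$.

(a) Take $f=-e^{x^2}$. A solution satisfies $u''-u\ge e^{x^2}$. Variation of constants shows that $u\to+\infty$ as $x\to+\infty$. Then $u''\ge u^3$ for large $x$, which contradicts (4.1).

(b) Put $v_k=u_1$ for even $k$ and $v_k=u_2$ for odd $k$. We choose $f$ so that on $(k,k+1)$ the system reads
$$v_k''=v_k+v_k^3,\qquad-v_{k+1}''+v_{k+1}=v_k^2+c_k,$$
with numbers $c_k\ge0$ to be fixed later. Let $u$ be a solution.

First, $u_i\ge0$. Indeed, $w=-u_i$ satisfies $w''\ge w+\chi_iw^3$. If $w$ were positive somewhere, it would increase monotonically to $+\infty$ in one direction. This contradicts (4.1), or its mirror image, on a remote unit interval where $\chi_i=1$.

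Next we claim that

$$v_k'\le2(1+v_k)^2\qquad\text{on }[k+\tfrac12,k+1].\tag{4.2}$$

Let $t$ be a point of this interval with $v_k'(t)>0$. Somewhere in $[k,t]$ we have $0\le v_k'\le2v_k(t)$, either at a zero of $v_k'$ or by the mean value theorem. The quantity $v_k'^2-v_k^2-v_k^4/2$ is constant on $[k,k+1]$, and hence at most $4v_k(t)^2$. This gives (4.2).

Put $\alpha_k=v_k(k+1)$. Apply variation of constants to the linear equation for $v_k=v_{k+2}$ on $(k+1,k+2)$. Since $v_k(k+2)\ge0$, we obtain with (4.2)
$$\int_0^1\big(v_{k+1}(k+2-t)^2+c_{k+1}\big)\sinh t\,dt\le\alpha_k\cosh1+v_k'(k+1)\sinh1\le C(1+\alpha_k)^2 .$$
On the other hand, integration of (4.2) for $v_{k+1}$ gives
$$1+v_{k+1}(k+2-t)\ge\big(2t+(1+\alpha_{k+1})^{-1}\big)^{-1},\qquad0\le t\le\tfrac12 .$$
Together these inequalities yield
$$c_{k+1}+\log(1+\alpha_{k+1})\le C(1+\alpha_k)^2$$
with an absolute constant $C$. By iteration, $c_k\le\Phi_k(\alpha_0)$ for $k\ge1$, with increasing functions $\Phi_k$ independent of $u$ and $f$. Choose $c_k>\Phi_k(k)$ for $k\ge1$, and $c_k=0$ otherwise. Any $k\ge\max(1,\alpha_0)$ gives a contradiction.

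(c) For $k\ge1$ let $J_k=(2^{-k-1},2^{-k})$. Choose a non-negative $g_k\in C_c^\infty(J_k\times J_k)$ with integral $1$. For any numbers $c_k\ge0$, the function $f=\sum c_kg_k$ is smooth in $\Omega$.

Choose cut-off functions $\zeta(x_1)\in C_c^\infty(-2,2)$ and $\eta_k(x_2)\in C_c^\infty(J_k)$, with values in $[0,1]$, such that $\zeta=1$ on $[-1,1]$ and $\eta_k=1$ on the support of $g_k$. The set $\Gamma=\{1\le|x_1|\le2,\ |x_2|\le1\}$ is compact in $\Omega$. So for every solution the number
$$\mu=\int_\Gamma\big((\partial_1u)^6+u^6\big)dx$$
is finite. Suppose that $\mu\le k$, and let $C_k$ denote constants which depend only on $k$. Put
$$E=1+\int\zeta^2\eta_k^4\big(|\nabla u|^2+(\partial_1u)^6+u^4\big)dx.$$

Poincaré's inequality on horizontal segments gives $\int g_k|u|\le C_kE^{1/6}$. Test the equation with $\zeta^2\eta_k^4u$, which is permitted by mollification. The terms containing $\zeta'$ are at most $C(1+\mu)$ in modulus. For the term containing $\eta_k'$ use
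$$4\eta_k^3|\eta_k'||u||\partial_2u|\le\tfrac12\eta_k^4\big((\partial_2u)^2+u^4\big)+32|\eta_k'|^4 .$$
We obtain $E\le C_k(1+c_k)E^{1/6}$, that is, $E\le C_k(1+c_k)^{6/5}$. Testing with $\zeta^2\eta_k^4$ now gives
$$c_k\le C_kE^{3/4}\le C_k(1+c_k)^{9/10}.$$

Thus $\mu\le k$ implies $c_k\le C_k'$, where $C_k'$ depends only on $k$. If we choose $c_k>C_k'$ for all $k$, then $\mu$ cannot be finite, and there is no solution. ∎

We do not know whether an example of type (c) exists on the whole space.
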